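# Iteration Halving in Second-Order Hierarchical Factorizations: Random Right-Hand Sides and Multilevel Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klockiewicz, Cambier, Humble, Tchelepi, and Darve proved that one Conjugate Gradient step with their second-order sparsification scheme equals two steps with the first-order scheme. Their theorem requires a two-level preconditioner and a right-hand side in a special subspace. We determine what replaces it when these restrictions are dropped.

For two levels, take any centered Gaussian right-hand side whose fine and remaining parts are uncorrelated. With probability $1-\delta$, the first-order energy error at step $2k+1$ lies between the second-order errors at steps $k+1$ and $k$, up to a factor $\mathcal O(\sqrt{k+1}/\delta)$. The factor is independent of the matrix and the covariance, and its order is optimal. The comparison holds for an arbitrary right-hand side after its fine part is multiplied by one random scalar. Without randomness it can fail.

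For any number of levels and every right-hand side, the exact residual identity holds with an auxiliary matrix in place of the first-order one. Its eigenvalues match the first-order eigenvalues, padded with ones, to relative error $\mathcal O(\sqrt\theta)$, and $\mathcal O(\theta)$ away from 1. The explicit parameter $\theta$ vanishes for two levels and can be small when the condition number is arbitrarily large.

## 1. Introduction

We consider linear systems
$$Ax=f,\qquad A\in\mathbb R^{n\times n},$$
with $A$ symmetric positive definite (SPD). A hierarchical approximate factorization builds a preconditioner for $A$ by alternating block elimination with sparsification. In a sparsification step, a change of basis isolates *fine* variables whose coupling $E$ to the other variables is small. They can be decoupled in two ways:
$$
\begin{pmatrix}I&E\\E^\top&S\end{pmatrix}\approx\begin{pmatrix}I&\\&S\end{pmatrix},
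\qquad
\begin{pmatrix}I&E\\E^\top&S\end{pmatrix}\approx\begin{pmatrix}I&\\E^\top&I\end{pmatrix}\begin{pmatrix}I&\\&S\end{pmatrix}\begin{pmatrix}I&E\\&I\end{pmatrix}.
$$
The left approximation is the *first-order scheme*, with error $\|E\|$. The right one is the full *second-order scheme* of Klockiewicz et al. [8], with error $\|E\|^2$. Both continue with the same matrix $S$.

The main theorem of [8] states that the Conjugate Gradient (CG) residuals of the two schemes satisfy $r^{(1)}_{2k}=r^{(2)}_k$. It assumes that $S$ is factorized exactly and that $E^\top$ annihilates the fine part of the right-hand side. The experiments in [8] show nearly the same behavior for multilevel factorizations and for random right-hand sides. The theorem covers neither case, and we address both.

Throughout, arithmetic is exact, initial guesses are zero, and $\|\cdot\|$ is the 2-norm.

### 1.1. Context

First-order sparsification underlies the Hierarchical Interpolative Factorization [6] and Sparsified Nested Dissection (spaND) [2]. Xia [13] developed a second-order factorization for dense matrices, with multilevel condition number bounds in terms of the truncation tolerance and $\kappa(A)$.

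A factor of two between block diagonal and block triangular methods has a long history. For CG it goes back to Reid [11], who assumed that one block of the initial residual vanishes. Bjørstad and Mandel [1] related the spectra of the additive and multiplicative methods for two subspaces. Southworth, Sivas, and Rhebergen [12] proved a factor of two for worst-case Krylov iteration counts on $2\times2$ block systems, up to a constant in the tolerance. For many blocks, the general comparison of Griebel and Oswald [5] loses factors logarithmic in the number of blocks, so it cannot resolve a factor of two.

### 1.2. Contributions

1. For two levels, we replace the constraint on the right-hand side by a Gaussian model with arbitrary block diagonal covariance. We compare the actual errors and residuals of the two runs in both directions (Theorem 2.2). Correlation between the blocks costs an explicit factor. One random scalar is enough randomness (Corollary 2.3).
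2. In this model, with high probability, the iteration count is halved up to a logarithmic additive term, for all tolerances at once (Corollary 2.4).
3. Both tail bounds for the energy error are optimal up to an absolute constant. For exceptional right-hand sides, the second-order scheme is exponentially *slower* (Propositions 4.1 and 4.2).
4. For any number of levels and every right-hand side, we obtain the residual identity for an auxiliary matrix, and compare each of its eigenvalues with a first-order eigenvalue (Theorem 3.2). Kaporin's bound on the iteration count is then exactly halved, with no further assumption. The Chebyshev bound is halved up to a factor $1+\mathcal O(\theta)$ if $\theta$ is small and the second-order condition number is at least $4/3$ (Corollary 3.3).
5. For small $\theta$, the two multilevel preconditioners are within $1\pm16\sqrt\theta$ of an exact two-level pair for the same matrix (Theorem 3.4).

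Section 2 treats two levels and Section 3 many levels. Section 4 contains the sharpness examples, and Section 5 concludes. Theorem 2.2 is proved in Appendix A.

## 2. Two-level preconditioner analysis

### 2.1. The two schemes

We call $M_1=L_1L_1^\top$ and $M_2=L_2L_2^\top$ a *two-level pair* for $A$ if
$$
A_1:=L_1^{-1}AL_1^{-\top}=\begin{pmatrix}I&C\\C^\top&I\end{pmatrix},\qquad
L_2=L_1\begin{pmatrix}I&\\C^\top&I\end{pmatrix}. \tag{2.1}
$$
Then $\|C\|<1$ and $A_2:=L_2^{-1}AL_2^{-\top}=\operatorname{diag}(I,I-C^\top C)$.

The two-level preconditioners of [8] have this form, with
$$L_1=\operatorname{diag}(Z_1Q,I)\operatorname{diag}(I,\widehat L).$$
Here $A_{11}=Z_1Z_1^\top$ is the block being sparsified, $Q$ is orthogonal, and $\widehat L$ is the Cholesky factor on the variables that are not fine.

Write $b=L_1^{-1}f=(b_1,b_2)$. Scheme $i$ runs CG on $A_i$ with right-hand side $L_i^{-1}f=T_ib$, where
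$$T_1b=b,\qquad T_2b=(b_1,\;b_2-C^\top b_1).$$
Let $r^{(i)}_k$ be its residuals and $x^{(i)}_k$ its iterates in the original variables. Put
$$e^{(i)}_k=\|x-x^{(i)}_k\|_A,\qquad \hat r^{(i)}_k=\min_{j\le k}\|r^{(i)}_j\|.$$
In this notation, [8, Theorem 2.4] reads
$$C^\top b_1=0\quad\Longrightarrow\quad r^{(1)}_{2k}=r^{(2)}_k\ \text{ for all }k. \tag{2.2}$$

We also write $R(X)=(\sqrt{\kappa(X)}-1)/(\sqrt{\kappa(X)}+1)$ for the rate in the Chebyshev bound for CG. Every two-level pair satisfies $R(A_2)=R(A_1)^2$ [8].

### 2.2. Averaged errors interlace

Let $\mathcal P_k$ be the set of real polynomials $p$ of degree at most $k$ with $p(1)=1$. For $\nu\in\{0,1\}$ and a positive semidefinite $\Sigma$, define
$$\Lambda^{(i)}_k(\Sigma)=\min_{p\in\mathcal P_k}\operatorname{tr}\big(T_i\Sigma T_i^\top\,p(I-A_i)^2A_i^{-\nu}\big).$$
This function is monotone and positively homogeneous in $\Sigma$. For $\nu=1$, the optimality of CG gives $\Lambda^{(i)}_k(bb^\top)=(e^{(i)}_k)^2$. The case $\nu=0$ will be used for residuals.

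**Proposition 2.1.** *If $D=\operatorname{diag}(D_1,D_2)\succeq0$ is partitioned as in (2.1), then for all $k\ge0$,*
$$2^{\nu-1}\Lambda^{(2)}_{k+1}(D)\le\Lambda^{(1)}_{2k+1}(D)\le\Lambda^{(2)}_k(D).$$

*Proof.* Pad $C$ and $D$ with zeros so that $C$ is square, and diagonalize $C$ by its singular value decomposition. The matrix $D$ stays block diagonal, while $A_i$ and $T_i$ split into $2\times2$ blocks.

Consider the block with singular value $\sigma$, and put $s=\sigma^2$. The corresponding principal submatrix of $D$ is $\operatorname{diag}(\alpha,\beta)$ with $\alpha,\beta\ge0$. For polynomials $p$ and $q$, this block contributes to the two traces the amounts
$$
\Phi_1=\frac{\alpha+\beta}{2}\left[\frac{p(\sigma)^2}{(1-\sigma)^\nu}+\frac{p(-\sigma)^2}{(1+\sigma)^\nu}\right],\qquad
\Phi_2=\alpha\,q(0)^2+(\beta+s\alpha)\frac{q(s)^2}{(1-s)^\nu}.
$$

Given $q\in\mathcal P_k$, take $p(z)=zq(z^2)\in\mathcal P_{2k+1}$. Then
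$$\Phi_1=(\alpha+\beta)\frac{s\,q(s)^2}{(1-s)^\nu}\le\Phi_2 .$$
Summing over the blocks proves the right inequality.

Given $p\in\mathcal P_{2k+1}$, write $p(z)=p_e(z^2)+zp_o(z^2)$, and take $q(s)=s\,(p_e(s)+p_o(s))\in\mathcal P_{k+1}$. Since $q(0)=0$,
$$\Phi_2\le(\alpha+\beta)\frac{s^2(p_e+p_o)^2}{(1-s)^\nu}.$$
Expanding $\Phi_1$ gives
$$
\frac{\Phi_1}{\alpha+\beta}=p_e^2+\frac{s(p_e+p_o)^2}{1-s}\quad(\nu=1),\qquad
\frac{\Phi_1}{\alpha+\beta}=p_e^2+sp_o^2\quad(\nu=0).
$$
Hence $\Phi_2\le\Phi_1$ for $\nu=1$, and $\Phi_2\le2\Phi_1$ for $\nu=0$. ∎

The off-diagonal blocks of $T_i^\top p(I-A_i)^2A_i^{-1}T_i$ are $C$ times a polynomial in $C^\top C$, and its transpose. Applying Proposition 2.1 to $D=\operatorname{diag}(b_1b_1^\top,b_2b_2^\top)$ therefore gives
$$e^{(2)}_{k+1}\le e^{(1)}_{2k+1}\le e^{(2)}_k$$
whenever $b_1^\top C(C^\top C)^jb_2=0$ for all $j\ge0$. For a random $b$ with uncorrelated parts, these cross terms vanish only on average, and CG adapts its polynomial to each sample. Our main theorem bounds the effect of this adaptation.

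### 2.3. Convergence for random right-hand sides

**Theorem 2.2.** *Consider any two-level pair. Let $b$ be a centered Gaussian vector whose covariance $\Sigma$, possibly singular, satisfies*
$$D\preceq\Sigma\preceq\chi D$$
*for some $D=\operatorname{diag}(D_1,D_2)\succeq0$ and $\chi\ge1$. Let $k\ge0$ and $t>0$.*

*(a) Each of the events*
$$e^{(2)}_{k+1}>t\,e^{(1)}_{2k+1},\qquad\qquad e^{(1)}_{2k+1}>t\,e^{(2)}_k \tag{2.3}$$
*has probability at most $7\sqrt{\chi(k+1)}/t$.*

*(b) With $\hat r$ in place of $e$, each event has probability at most $10\sqrt\chi\,(k+2)/t$.*

The proof is in Appendix A. If $b_1$ and $b_2$ are uncorrelated, then $\chi=1$, and the bounds depend on neither the matrix nor the covariances of the two parts.

White noise $f\sim\mathcal N(0,I)$ in the original variables is also covered. For the factor $L_1$ of [8], the covariance of $\operatorname{diag}(Z_1Q,I)^{-1}f$ lies between $D_0=\operatorname{diag}(\|A_{11}\|^{-1}I,I)$ and $\kappa(A_{11})D_0$. The remaining factor of $L_1$ preserves block diagonal form. So we may take $\chi=\kappa(A_{11})$, which involves only the sparsified block.

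Since singular covariances are allowed, the theorem gives information about every right-hand side.

**Corollary 2.3.** *Fix a two-level pair and arbitrary vectors $b_1,b_2$. For each event in (2.3), the set of $u\in[0,1]$ for which it occurs with right-hand side $(ub_1,b_2)$ has Lebesgue measure at most $44\sqrt{k+1}/t$.*

*Proof.* Apply Theorem 2.2 with $\chi=1$ to $(g_1b_1,g_2b_2)$, where $g_1,g_2$ are independent standard normal variables. The events are invariant under scaling, so they depend only on $u=g_1/g_2$. This ratio has the Cauchy density, which is at least $1/(2\pi)$ on $[0,1]$. Finally, $14\pi<44$. ∎

For example, choosing $u$ uniformly in $[1-h,1]$ perturbs $b_1$ by a relative amount at most $h$. Each event then has probability at most $44\sqrt{k+1}/(ht)$.

### 2.4. The iteration count is halved up to a logarithmic term

Let $n_i(\eta)=\min\{k:e^{(i)}_k\le\eta\}$.

**Corollary 2.4.** *Under the assumptions of Theorem 2.2, let $C\ne0$, $0<\delta<1$, and $t_k=37\sqrt\chi\,(k+1)^2/\delta$. With probability at least $1-\delta$,*
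$$e^{(2)}_{k+1}/t_k\le e^{(1)}_{2k+1}\le t_k\,e^{(2)}_k\qquad\text{for all }k,$$
*and, writing $n_i=n_i(\eta)$,*
$$|n_1-2n_2|\le4+\frac{\log(2t_{n_1})}{\log(1/R(A_1))}\qquad\text{for all }\eta>0.$$

*Proof.* The first claim is a union bound, since $14\sum_{j\ge1}j^{-3/2}<37$.

Put $R=R(A_1)$. Multiplying a CG polynomial by a Chebyshev polynomial gives
$$e^{(1)}_{k+j}\le2R^je^{(1)}_k,\qquad e^{(2)}_{k+j}\le2R^{2j}e^{(2)}_k.$$
For $k=\lfloor n_1/2\rfloor$ we have $e^{(2)}_{k+1}\le t_k\eta$. Also $e^{(1)}_{2n_2+1}\le t_{n_2}\eta$. Therefore
$$
n_2\le k+1+\left\lceil\frac{\log(2t_k)}{2\log(1/R)}\right\rceil,\qquad
n_1\le2n_2+1+\left\lceil\frac{\log(2t_{n_2})}{\log(1/R)}\right\rceil.
$$
Use the first inequality if $n_1\le2n_2$, and the second otherwise. In each case the index of $t$ is at most $n_1$. ∎

### 2.5. Contrast with related work

The identities in [8, 11] concern individual runs, but for $C\ne0$ they apply only on a proper subspace of right-hand sides. Spectral and worst-case comparisons [1, 12] need no such constraint, but they do not imply a comparison of two runs with the same right-hand side. Proposition 4.2 shows how far apart two such runs can be. Concentration results for CG such as [10] concern random matrix ensembles. In Theorem 2.2 the matrix is fixed and arbitrary, and the errors need not concentrate.

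## 3. Hierarchical multilevel algorithm

### 3.1. Relation between the two factors

Let $S_1=A$. At levels $l=1,\dots,\ell-1$, choose an invertible $W_l$ such that
$$W_lS_lW_l^\top=\begin{pmatrix}I+F_l+F_l^\top&E_l\\E_l^\top&S_{l+1}\end{pmatrix},$$
with $F_l$ strictly lower triangular. At the last level, $W_\ell S_\ell W_\ell^\top=I$. Set $L_1^{(\ell)}=L_2^{(\ell)}=W_\ell^{-1}$ and
$$
L_1^{(l)}=W_l^{-1}\begin{pmatrix}I&\\&L_1^{(l+1)}\end{pmatrix},\qquad
L_2^{(l)}=W_l^{-1}\begin{pmatrix}I+F_l&\\E_l^\top&L_2^{(l+1)}\end{pmatrix}.
$$
From $L_i=L_i^{(1)}$ we define $M_i$, $A_i$, $r^{(i)}_k$, and $e^{(i)}_k$ as before.

This recursion includes spaND with either scheme [2, 8]. There, $W_l$ collects the interior eliminations, scalings, and orthogonal transformations of a level. The leading block lists the interiors, followed by the fine variables in the order of sparsification. The matrix $F_l$ holds the couplings between fine variables of different interfaces. The elementary second-order factors of the level, written in the final basis of that level, multiply to $\left(\begin{smallmatrix}I+F_l&\\E_l^\top&I\end{smallmatrix}\right)$.

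Let $\varepsilon$ be the largest norm of any $E_l$ or $F_l$. Put
$$\Gamma_{jl}=\prod_{i=l+1}^j\|W_i\|,\qquad\Gamma=\max_{l\le j}\Gamma_{jl}.$$

**Proposition 3.1.** *There is a strictly lower triangular $H$ such that*
$$A_1=I+H+H^\top,\qquad L_2=L_1(I+H). \tag{3.1}$$
*Moreover, $\|H\|\le\ell\varepsilon\Gamma$ and*
$$\theta:=\|H^2\|\le\ell^2\varepsilon^2\,\Gamma.$$

*Proof.* Identity (3.1) follows by downward induction on $l$, with
$$H^{(\ell)}=0,\qquad H^{(l)}=\begin{pmatrix}F_l&0\\(L_1^{(l+1)})^{-1}E_l^\top&H^{(l+1)}\end{pmatrix}.$$
Partition $H=H^{(1)}$ by levels. For $j>l$, the block $H_{jl}$ is a product of row submatrices of $W_j,\dots,W_{l+1}$ with $E_l^\top$. So $\|H_{jl}\|\le\varepsilon\Gamma_{jl}$ for all $j\ge l$. Since $\Gamma_{ji}\Gamma_{il}=\Gamma_{jl}$, we obtain $\|(H^2)_{jl}\|\le\ell\varepsilon^2\Gamma_{jl}$. Summing over the $\ell$ block diagonals gives both bounds. ∎

By (3.1), the second-order scheme is symmetric Gauss–Seidel applied to $A_1$. For a two-level pair, $\theta=0$.

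Note that the bound on $\theta$ contains $\Gamma$ only to the first power. It is small once $\ell\varepsilon\ll\Gamma^{-1/2}$, whereas the bound on $\|H\|$ needs $\ell\varepsilon\ll\Gamma^{-1}$. Section 4.3 gives an example with small $\theta$ and arbitrarily large $\kappa(A_1)$.

### 3.2. The residual identity for every right-hand side

Define
$$G=(I+H)^{-1}H,\qquad\widetilde A=\begin{pmatrix}I&G^\top\\G&I\end{pmatrix}.$$
We describe the second-order run as exact CG on the larger matrix $\widetilde A$, whose eigenvalues are near those of $A_1$. This form of statement is modeled on Greenbaum's analysis of rounding errors [4].

**Theorem 3.2.** *For any number of levels, the following hold.*

*(a) The matrix $\widetilde A$ is SPD and has the same trace and determinant as $\operatorname{diag}(A_1,I_n)$.*

*(b) For every $f$, the CG residuals of $\widetilde A$ with right-hand side $(0,L_2^{-1}f)$ satisfy*
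$$\tilde r_{2k}=(0,r^{(2)}_k)\qquad\text{for all }k.$$

*(c) For each $j$, let $\lambda$ and $\tilde\lambda$ be the $j$-th smallest eigenvalues of $\operatorname{diag}(A_1,I_n)$ and $\widetilde A$. Then $\Delta=|\lambda-\tilde\lambda|/(\lambda+\tilde\lambda)$ satisfies*
$$\Delta\cdot\max\{\Delta,\;|2-\lambda-\tilde\lambda|\}\le8\theta. \tag{3.2}$$

Part (b) is an application of (2.2). The substance of the theorem is (c), which gives relative accuracy for arbitrarily small eigenvalues.

*Proof.* We have $A_1=(I+H)(I+H)^\top-HH^\top$, so $A_2=I-GG^\top$. Thus $\|G\|<1$, and $\widetilde A$ is SPD with
$$\det\widetilde A=\det A_2=\det A_1.$$
Both traces in (a) equal $2n$. Part (b) is (2.2) with $C=G^\top$ and $b_1=0$.

For (c), put $N=H+H^\top$. Fix a real $\tau\ne0$ and let $a=1-1/\tau$. For a unit vector $y$, define
$$z=G^\top y,\qquad r=\|z\|<1,\qquad v=y-z,\qquad w=y-z/\tau=v+az.$$
Then $v=(I+H^\top)^{-1}y$ and $z=H^\top v$. The linear map $y\mapsto w$ is invertible because $G$ is nilpotent. Since $H^\top w=z+a(H^\top)^2v$,
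$$
w^\top(\tau I+N)w=\tau\|w\|^2+2w^\top z+2a\,v^\top H^2w=\tau-\frac{r^2}{\tau}+2a\,v^\top H^2w.
$$
The last step uses $\|w+z/\tau\|=1$.

Take $\tau=\mp s$ with $s>0$. Then $|a|=|1\pm s|/s$, $\|v\|\le2$, and $\|w\|\le(s+r)/s$. It follows that
$$
w^\top(sI\mp N)w=\frac{s+r}{s^2}\,\big(s(s-r)+\xi\big),\qquad|\xi|\le4\theta\,|1\pm s|. \tag{3.3}
$$

Let $\rho$ be the $i$-th largest singular value of $G$, and let $\sigma$ be the positive part of the $i$-th largest eigenvalue of $\pm N$. As $i$ and the sign vary, the pairs in (c) are exactly
$$(\lambda,\tilde\lambda)=(1\pm\sigma,\;1\pm\rho).$$
We may assume $\sigma\ne\rho$. Choose $s=(\sigma+\rho)/2$.

- Suppose $\sigma>s>\rho$. The form in (3.3) is negative on a subspace of dimension $i$, and $r\le\rho$ on a subspace of dimension $n-i+1$. Some $y$ has both properties, so $s(s-\rho)\le4\theta|1\pm s|$.
- Suppose $\sigma<s<\rho$. The form is positive on a subspace of dimension $n-i+1$, and $r\ge\rho$ on a subspace of dimension $i$. In the same way, $s(\rho-s)\le4\theta|1\pm s|$.

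Since $\lambda+\tilde\lambda=2(1\pm s)>0$, both cases give
$$|\lambda-\tilde\lambda|\,|2-\lambda-\tilde\lambda|=4s|s-\rho|\le8\theta(\lambda+\tilde\lambda).$$
It remains to check that $|2-\lambda-\tilde\lambda|\ge\Delta$. If $\lambda+\tilde\lambda\le1$, the left side is at least 1. Otherwise it equals $\sigma+\rho\ge|\lambda-\tilde\lambda|\ge\Delta$. ∎

### 3.3. Multilevel bounds on the iteration count are halved

We use Kaporin's estimate [7]. For an SPD matrix $X$ of order $m$, the CG residuals satisfy
$$
\|r_j\|\le\big(K(X)^{1/j}-1\big)^{j/2}\|r_0\|\quad(j\ge1),\qquad K(X)=\frac{(\operatorname{tr}X/m)^m}{\det X}.
$$

**Corollary 3.3.** *For any number of levels, every $f$, and every $k\ge1$, the following hold.*

*(a) With $K=K(A_1)$, both $\|r^{(1)}_{2k}\|/\|r^{(1)}_0\|$ and $\|r^{(2)}_k\|/\|r^{(2)}_0\|$ are at most $(K^{1/(2k)}-1)^k$ when $f\ne0$.*

*(b) Let $\Omega$ be the set of $\tilde\lambda>0$ that satisfy (3.2) for some $\lambda\in\operatorname{spec}(A_1)\cup\{1\}$. Every polynomial $p$ of degree at most $2k$ with $p(0)=1$ gives*
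$$e^{(2)}_k\le\|x\|_A\,\sup_\Omega|p|.$$

*(c) If $\theta\le1/200$ and $\kappa(A_2)\ge4/3$, then*
$$2\exp(-65\theta)\le\frac{\log R(A_2)}{\log R(A_1)}\le2\exp(65\theta).$$

*Proof.* (a) Theorem 3.2(a) gives $K(\widetilde A)=1/\det A_1=K$. Apply Kaporin's estimate at step $2k$ to $A_1$ and to $\widetilde A$.

(b) The trailing block of $\widetilde A^{-1}$ is $A_2^{-1}$. By Theorem 3.2(b), the energy error for $\widetilde A$ at step $2k$ therefore equals $e^{(2)}_k$. By Theorem 3.2(c), $\operatorname{spec}(\widetilde A)\subset\Omega$.

(c) Since $G$ is singular, $\kappa(A_2)=1/(1-\|G\|^2)$. Hence $\|G\|\ge1/2$, $\kappa(\widetilde A)\ge3$, and $R(A_2)=R(\widetilde A)^2$. At both ends of the spectrum, (3.2) gives $\Delta\le16\theta$. So
$$|\log\kappa(A_1)-\log\kappa(\widetilde A)|\le4\operatorname{artanh}(16\theta)\le65\theta,$$
and in particular $\kappa(A_1)>2$.

With $z=\kappa^{-1/2}$ we have $\log(1/R)=2\operatorname{artanh}z$. For $\kappa\ge2$,
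$$\left|\frac{d\log\log(1/R)}{d\log\kappa}\right|=\frac{z}{2(1-z^2)\operatorname{artanh}z}\le1.$$
The claim follows from the mean value theorem. ∎

Part (b) transfers to the second-order scheme, at half the number of steps, every polynomial bound for the first-order scheme that remains valid on $\Omega$.

### 3.4. A nearby two-level pair

**Theorem 3.4.** *If $\theta\le1/64$, there is a two-level pair $\widetilde M_1,\widetilde M_2$ for the same matrix $A$ such that*
$$(1-16\sqrt\theta)M_i\preceq\widetilde M_i\preceq(1+16\sqrt\theta)M_i,\qquad i=1,2.$$
*If $f\sim\mathcal N(0,M_1)$, Theorem 2.2 applies to this pair with $\chi=1$.*

*Proof.* Put $\mu=\sqrt\theta$. Let $U=(U_1\ U_2)$ contain the right singular vectors of $H$, with $U_1$ corresponding to the singular values larger than $\mu$. We allow $U_1$ to be empty.

Then $\|HU_2\|\le\mu$. Also $\|U_1^\top H\|\le\mu$, because $\|H^2v\|\ge\varsigma\|U_1^\top Hv\|$ for all $v$, where $\varsigma>\mu$ is the smallest singular value belonging to $U_1$.

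Work in the basis $U$, and write $B=I+H+H^\top$. The blocks $H_{11},H_{12},H_{22}$ have norm at most $\mu$. Put
$$D=\operatorname{diag}(B_{11},B_{22}),\qquad J=\begin{pmatrix}B_{11}&0\\B_{21}&B_{22}\end{pmatrix}.$$
The factors $\widetilde L_1=L_1UD^{1/2}$ and $\widetilde L_2=L_1UJD^{-1/2}$ satisfy (2.1). We have $\|D-I\|\le2\mu$, which proves the case $i=1$. Moreover,
$$\|J-(I+H)\|=\left\|\begin{pmatrix}H_{11}^\top&-H_{12}\\H_{12}^\top&H_{22}^\top\end{pmatrix}\right\|\le2\mu.$$
The identity $2v^\top(I+H)v=\|v\|^2+v^\top Bv$ gives $\|(I+H)^\top v\|\ge\|v\|/2$. Consequently,
$$\frac{(1-4\mu)^2}{1+2\mu}\le\frac{v^\top JD^{-1}J^\top v}{\|(I+H)^\top v\|^2}\le\frac{(1+4\mu)^2}{1-2\mu}.$$
For $\mu\le1/8$, both bounds lie in $[1-16\mu,1+16\mu]$. This proves the case $i=2$. Finally, $\widetilde L_1^{-1}f$ has the block diagonal covariance $D^{-1}$. ∎

## 4. Examples and sharpness

We use a standard consequence of the Cauchy–Schwarz inequality. Take $d$ distinct nodes $z_j$ with weights $w_j>0$, and let $\varphi_j$ be the values at 1 of their Lagrange polynomials. Then
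$$\min_{p\in\mathcal P_{d-1}}\sum_jw_j\,p(z_j)^2=\Big(\sum_j\varphi_j^2/w_j\Big)^{-1}. \tag{4.1}$$

For $C=\operatorname{diag}(\sigma_j)$ and $s_j=\sigma_j^2$, the squared energy errors are weighted minima of this kind:

- The first-order nodes are $\pm\sigma_j$, with weights $(b_{1j}\mp b_{2j})^2/(2(1\mp\sigma_j))$.
- The second-order nodes are $s_j$, with weights $(b_{2j}-\sigma_jb_{1j})^2/(1-s_j)$, and $0$, with weight $\|b_1\|^2$.

### 4.1. The tail bounds are optimal

**Proposition 4.1.** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$ and either event in (2.3), there are $C$ with $\|C\|\le1/2$ and a Gaussian $b$ with $\chi=1$ for which the event has probability at least $c\min\{1,\sqrt{k+1}/t\}$ for all $t>0$.*

*Proof.* Implicit constants below are absolute. Let $m=k+1$ and $m'=\lfloor m/2\rfloor\ge m/3$. For $j=1,\dots,m$, put
$$
\sigma_j=\frac14+\frac{j}{4m},\qquad h_j=1+\frac{j}{2m},\qquad\omega(s)=\prod_i(s-s_i),\qquad c_j=\frac1{|\omega'(s_j)|}.
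$$
Take $b_{1j}=g_1c_j$ and $b_{2j}=g_2\zeta_jc_j$, where $g_1,g_2$ are independent standard normal variables and the $\zeta_j$ are chosen below.

Divide $b$ by $g_2$, and consider only $u=g_1/g_2\in[1,3/2]$. On this interval the density of $u$ is bounded below. Almost surely, (4.1) gives
$$\big(\omega(1)e^{(1)}_{2k+1}\big)^{-2}=\sum_j\sum_\pm\frac1{2s_j(1\mp\sigma_j)(u\mp\zeta_j)^2}, \tag{4.2}$$
$$\big(\omega(1)e^{(2)}_{k+1}\big)^{-2}=\sum_j\frac1{s_j^2(1-s_j)(\zeta_j-\sigma_ju)^2}+\frac1{\omega(0)^2u^2\sum_jc_j^2}. \tag{4.3}$$
Partial fractions give $1/|\omega(0)|\le16\sum_jc_j$, so the last term of (4.3) is at most $256m$.

*First event.* Take $\zeta_j=h_j$. Then $\zeta_j-\sigma_ju\ge1/4$, and so
$$\omega(1)e^{(2)}_{k+1}\gtrsim m^{-1/2},\qquad\omega(1)e^{(1)}_{2k+1}\lesssim\min_j|u-h_j|.$$

*Second event.* For $i\le m'$ take $\zeta_i=\sigma_ih_i$ and $\zeta_{i+m'}=\sigma_{i+m'}h_i$. If $m$ is odd, take $\zeta_m=0$. Now $|u\mp\zeta_j|\ge1/4$ for all $j$, so (4.2) gives $\omega(1)e^{(1)}_{2k+1}\gtrsim m^{-1/2}$.

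For $i\le m'$, let $q\in\mathcal P_k$ be proportional to
$$\frac{s\,\omega(s)}{(s-s_i)(s-s_{i+m'})}.$$
It vanishes at every second-order node except $s_i$ and $s_{i+m'}$. These two nodes are at least $1/24$ apart, so $|q(s_j)|\le24/(c_j\omega(1))$ at each of them. Hence $\omega(1)e^{(2)}_k\lesssim|u-h_i|$.

In both cases the event occurs whenever $0<h_i-u<c'/(t\sqrt m)$ for some $i\le m'$, where $c'>0$ is absolute. Such $u$ fill a subset of $[1,3/2]$ of length at least $m'\min\{1/(2m),\,c'/(t\sqrt m)\}$. ∎

### 4.2. Exceptional right-hand sides exist

The next construction places weights at Chebyshev extrema, as in the classical worst-case examples for CG [3].

**Proposition 4.2.** *For every $k\ge1$, there are a two-level pair and a right-hand side with $\|x\|_A=1$ such that*
$$e^{(1)}_j\le2\cdot5^{-j}\ \text{ for all }j,\qquad e^{(2)}_k\ge\frac1{8k+4}.$$

*Proof.* For $j=0,\dots,k$, let $y_j=\frac12\cos\frac{j\pi}{2k+1}$ and $s_j=1-y_j^2$. Let $\varphi_j$ be the Lagrange values at 1 for the nodes $s_j$. Their signs alternate.

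Let $\mathcal T$ be the Chebyshev polynomial of degree $2k+1$. Then $\mathcal T(2y)/y$ is a polynomial of degree $k$ in $s=1-y^2$, equal to $(-1)^j/y_j$ at $s_j$. Interpolating it and evaluating at $y=0$ gives
$$\sum_j|\varphi_j|/y_j=4k+2=:Z.$$
Put $\mu_j=|\varphi_j|/(Zy_j)$ and $b_{1j}=b_{2j}=\sqrt{\mu_j(1+\sigma_j)/2}$. Then $\|x\|_A^2=\sum_j\mu_j=1$.

The vector $b$ involves only the eigenvalues $1+\sigma_j\in[1,2]$ of $A_1$. The Chebyshev bound, with rate $3-2\sqrt2<1/5$, gives the first claim.

The second-order weight at $s_j$ is $\mu_j(1-\sigma_j)/2\ge\mu_jy_j^2/4$. Discarding the node $0$ and using (4.1), we obtain
$$(e^{(2)}_k)^{-2}\le\sum_j\frac{4\varphi_j^2}{\mu_jy_j^2}=4Z^2.\qquad∎$$

Thus, for a tolerance $\eta$, the second-order scheme may need on the order of $1/\eta$ steps where the first-order scheme needs $\mathcal O(\log(1/\eta))$.

### 4.3. Three-level examples

*The dependence on $\theta$ is sharp at small eigenvalues.* Fix $0<a<1$, and let $c<1$ tend to 1. Put
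$$
B=\begin{pmatrix}1&a&c\\a&1&a\\c&a&1\end{pmatrix},\qquad A=\operatorname{diag}(1,a,a^2)\,B\,\operatorname{diag}(1,a,a^2).
$$
Use one variable per level, with $W_1=I$, $W_2=a^{-1}I$, and $W_3=a^{-1}$. Then $A_1=B$, $\varepsilon\le\sqrt2a^2$, and $\Gamma=a^{-2}$. So $\theta=a^2\ge\varepsilon^2\Gamma/2$, which matches Proposition 3.1 up to a constant, while $\kappa(A_1)\to\infty$.

With $v=(1,0,-1)/\sqrt2$, we have $Bv=(1-c)v$ and $(1-c)B^{-1}\to vv^\top$. Therefore
$$\frac{1-c}{1-\|G\|^2}=(1-c)\,\|(I+H)^\top B^{-1}(I+H)\|\longrightarrow\frac{1+\theta}2.$$
For the smallest eigenvalues $\lambda=1-c$ and $\tilde\lambda=1-\|G\|$, this gives $\Delta\to\theta/(2+\theta)$. The linear dependence on $\theta$ in (3.2) cannot be improved there.

*The perturbation in Theorem 3.4 is necessary.* Let $A$ be a direct sum of blocks
$$\begin{pmatrix}1&a_j&0\\a_j&1&a_j'\\0&a_j'&1\end{pmatrix},\qquad a_j^2+a_j'^2=\tfrac14,$$
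with distinct positive products $a_ja_j'$. Put the $l$-th variable of each block in level $l$, and take $W_l=I$. Then $\theta=\max_ja_ja_j'$ can be as small as desired.

The matrix $A_1$ has only the eigenvalues $\frac12,1,\frac32$, so $e^{(1)}_3=0$. The two nonzero singular values of the $j$-th block of $G$ have product $a_ja_j'$. With enough blocks, $A_2$ therefore has arbitrarily many distinct eigenvalues, and $e^{(2)}_2>0$ almost surely for $f\sim\mathcal N(0,M_1)$. So Theorem 2.2 can fail for the unperturbed multilevel pair, however small $\theta>0$ is.

## 5. Conclusions

For two levels, the halving proved in [8] on a special subspace extends to Gaussian right-hand sides with uncorrelated parts. The price is a factor of order $\sqrt k$ in the error, and this order is optimal. It does not extend to all right-hand sides.

For many levels, Kaporin's bound is halved unconditionally, and $\theta=\|H^2\|$ controls the departure from the two-level theory. The multilevel statements about individual iterations compare with a nearby problem, and Section 4.3 shows that the direct comparison can fail. We have bounded $\theta$ by the dropped blocks and the growth of the transformations, but we have not shown that it is small for the test matrices of [8].

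## Appendix A. Proof of Theorem 2.2

The lemma below limits what a polynomial can gain by adapting to Gaussian weights. Discarding the small weights is the idea behind the small-ball method [9]. Here the weights may be arbitrarily correlated.

**Lemma A.1.** *Fix $d\ge1$ and finitely many real nodes $z_i\ne1$. For weights $w_i\ge0$, let*
$$\Lambda(w)=\min_{p\in\mathcal P_{d-1}}\sum_iw_i\,p(z_i)^2.$$
*Let $(\gamma,y)$ be a centered jointly Gaussian pair of vectors. Put $w_i=\gamma_i^2$, $\bar w_i=\mathbb Ew_i$, and $Y=\|y\|^2$. If $\mathbb EY\le\Lambda(\bar w)$, then for every $t>0$,*
$$\mathbb P\big(Y>t^2\Lambda(w)\big)\le\frac8{\sqrt\pi}\,\frac{\sqrt d}{t}.$$

*Proof.* If $\Lambda(\bar w)=0$, then $Y=0$ almost surely. Otherwise, rescale so that $\Lambda(\bar w)=1$, and discard the indices with $\bar w_i=0$. At least $d$ distinct nodes remain, since otherwise some $p\in\mathcal P_{d-1}$ would vanish at all of them.

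Choose a basis $\phi_1,\dots,\phi_d$ of the polynomials of degree less than $d$ that is orthonormal for the weights $\bar w$. Put
$$a_i=\sqrt{\bar w_i}\,(\phi_j(z_i))_j,\qquad u=(\phi_j(1))_j,\qquad g_i=\gamma_i/\sqrt{\bar w_i}.$$
Each $g_i$ is standard normal, $\sum_ia_ia_i^\top=I_d$, and $\|u\|^2=1/\Lambda(\bar w)=1$. Also,
$$\Lambda(w)=\min_{u^\top c=1}\sum_ig_i^2(a_i^\top c)^2. \tag{A.1}$$

Fix $\tau>0$, and let $c_0=\sqrt{2/\pi}$, which bounds the density of $|g_i|$. Let $\mathcal S=\{i:|g_i|\le\tau\}$, and let $\mathcal E$ be the event $\sum_{i\in\mathcal S}\|a_i\|^2\le1/2$. Since $\sum_i\|a_i\|^2=d$, Markov's inequality gives
$$\mathbb P(\mathcal E^c)\le2c_0d\tau. \tag{A.2}$$

Let $c$ attain the minimum in (A.1). On $\mathcal E$,
$$\sum_{i\in\mathcal S}(a_i^\top c)^2\le\tfrac12\|c\|^2\le\sum_{i\notin\mathcal S}(a_i^\top c)^2,$$
and hence $\sum_i\max(g_i^2,\tau^2)(a_i^\top c)^2\le2\Lambda(w)$. Applying the Cauchy–Schwarz inequality to $1=\sum_i(a_i^\top u)(a_i^\top c)$, we obtain on $\mathcal E$
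$$
1\le2\Lambda(w)V,\qquad V=\sum_i(a_i^\top u)^2\psi(g_i),\qquad\psi(g)=\frac1{\max(g^2,\tau^2)}. \tag{A.3}
$$

We next bound $\mathbb E[YV]$. First,
$$\mathbb E\psi(g_i)\le c_0\int_0^\infty\psi(g)\,dg=\frac{2c_0}\tau.$$
Each coordinate of $y$ has the form $\alpha g_i+y'$, with $y'$ centered and independent of $g_i$. Since $\psi$ is nonincreasing in $g_i^2$, we have $\mathbb E[g_i^2\psi(g_i)]\le\mathbb E\psi(g_i)$. Thus
$$\mathbb E\big[(\alpha g_i+y')^2\psi(g_i)\big]\le\big(\alpha^2+\mathbb Ey'^2\big)\,\mathbb E\psi(g_i).$$
Sum over the coordinates of $y$, and then over $i$. As $\mathbb EY\le1$ and $\sum_i(a_i^\top u)^2=1$, this gives $\mathbb E[YV]\le2c_0/\tau$.

By (A.3), on $\mathcal E$ the inequality $Y>t^2\Lambda(w)$ implies $2YV>t^2$. With (A.2) and Markov's inequality,
$$\mathbb P\big(Y>t^2\Lambda(w)\big)\le2c_0d\tau+\frac{4c_0}{\tau t^2}.$$
Take $\tau=\sqrt{2/d}\,/t$. ∎

*Proof of Theorem 2.2.* Proposition 2.1 and $D\preceq\Sigma\preceq\chi D$ give
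$$\Lambda^{(2)}_{k+1}(\Sigma)\le2^{1-\nu}\chi\,\Lambda^{(1)}_{2k+1}(\Sigma),\qquad\Lambda^{(1)}_{2k+1}(\Sigma)\le\chi\,\Lambda^{(2)}_k(\Sigma).$$

Let $q$ attain $\Lambda^{(2)}_{k+1}(\Sigma)$. Apply Lemma A.1 with $d=2k+2$ and the following data:

- the nodes are the eigenvalues of $I-A_1$;
- $\gamma$ holds the coordinates of $A_1^{-\nu/2}b$ in an orthonormal eigenbasis of $A_1$;
- $y=(2^{1-\nu}\chi)^{-1/2}A_2^{-\nu/2}q(I-A_2)T_2b$.

Then $\Lambda(w)=\Lambda^{(1)}_{2k+1}(bb^\top)$ and $\Lambda(\bar w)=\Lambda^{(1)}_{2k+1}(\Sigma)\ge\mathbb EY$. Also $\Lambda^{(2)}_{k+1}(bb^\top)\le2^{1-\nu}\chi Y$. Therefore
$$
\mathbb P\Big(\Lambda^{(2)}_{k+1}(bb^\top)>t^2\Lambda^{(1)}_{2k+1}(bb^\top)\Big)\le\frac8{\sqrt\pi}\,\frac{\sqrt{2^{2-\nu}\chi(k+1)}}t. \tag{A.4}
$$
Exchanging the roles of the two schemes, with $d=k+1$ and the polynomial attaining $\Lambda^{(1)}_{2k+1}(\Sigma)$, gives
$$
\mathbb P\Big(\Lambda^{(1)}_{2k+1}(bb^\top)>t^2\Lambda^{(2)}_k(bb^\top)\Big)\le\frac8{\sqrt\pi}\,\frac{\sqrt{\chi(k+1)}}t. \tag{A.5}
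$$
Part (a) is the case $\nu=1$, since $8\sqrt{2/\pi}<7$.

For (b), take $\nu=0$. If the residuals $r^{(i)}_0,\dots,r^{(i)}_j$ are nonzero, they are orthogonal, and their affine hull is $\{p(I-A_i)T_ib:p\in\mathcal P_j\}$. So
$$\Lambda^{(i)}_j(bb^\top)=\Big(\sum_{m\le j}\|r^{(i)}_m\|^{-2}\Big)^{-1}.$$
Consequently,
$$\Lambda^{(i)}_j(bb^\top)\le(\hat r^{(i)}_j)^2\le(j+1)\,\Lambda^{(i)}_j(bb^\top).$$
If one of these residuals vanishes, all three terms are zero.

Replace $t$ by $t/\sqrt{k+2}$ in (A.4), and by $t/\sqrt{2k+2}$ in (A.5). Both probabilities in (b) are then at most $(16/\sqrt\pi)\sqrt\chi\,(k+2)/t$, and $16/\sqrt\pi<10$. ∎
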